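\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}

\begin{document}

\title[]{On optimal fair exchange with few trading partners}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.}
We ask how many trading partners are needed in the problem of optimal fair
exchange. Supply and demand are assumed to have densities at most $1$ with
respect to a product of probability measures on Polish spaces. We prove that
$n$ random participants, trading only with each other, attain the optimal
value $V$ per head up to an expected error $C/\sqrt n$. If the distribution of
participants has no atoms, the whole market can be split into groups of size
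$n$ with a loss at most $C/\sqrt n$, and $d$ customers per participant suffice
to trade a volume $c\min(V,dV^3)$. In particular, the Monge problem of fair
exchange has value at least $cV^3$. The constants are absolute, and a family
of examples shows that all these estimates are sharp up to constant factors.

\vskip .2in

\section{Introduction}

Among the constrained versions of the Kantorovich problem are optimal
transportation with density constraints \cite{KM} and optimal fair exchange,
introduced by Kolesnikov and Popova \cite{KP}. Let us recall the latter. Let
$X=Y$ (participants) and $S$ (goods) be Polish spaces. A market is a pair of
finite nonnegative Borel measures $\pi^+$ (supply) and $\pi^-$ (demand) on
$X\times S$. An exchange is a nonnegative Borel measure $\gamma$ on
$X\times Y\times S$ such that
\begin{equation}\label{adm}
Pr_{X\times S}(\gamma)\le\pi^+,\quad Pr_{Y\times S}(\gamma)\le\pi^-,\quad
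Pr_X(\gamma)=Pr_Y(\gamma).
\end{equation}
The last equality is the balance condition: everybody gives as much as he
receives. We measure goods by their cost, which absorbs the cost function of
\cite{KP} into $\pi^\pm$. The value $V$ of the market is the supremum of the
total mass $\|\gamma\|$. Throughout the paper we assume that
\begin{equation}\label{dens}
\pi^\pm=f^\pm(x,s)\,\mu(dx)\,\lambda(ds),\qquad 0\le f^\pm\le1,
\end{equation}
where $\mu,\lambda$ are Borel probability measures and $f^\pm$ are Borel
functions. Other bounded densities reduce to this case by scaling.

In the example solved explicitly in \cite{KP}, the participant $x$ deals with
the single partner $1-x$. The general construction of \cite{KP}, on the other
hand, may give each participant a continuum of partners. This suggests the
question studied here: \emph{how much trade is lost if everybody has only a
few partners?}

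We consider two forms of the question. First, let $x_1,\dots,x_n$ be
independent with law $\mu$, and let $V_n$ be the value of the market in which
the participant $i\in\{1,\dots,n\}$ has supply $\frac1nf^+(x_i,\cdot)\lambda$
and demand $\frac1nf^-(x_i,\cdot)\lambda$. We prove that
\begin{equation}\label{main1}
\E|V_n-V|\le C/\sqrt n .
\end{equation}
Here and below $C$ and $c$ are positive absolute constants, which may change
from line to line. No regularity of $f^\pm$ is required, and there is no
logarithmic factor.

Second, we say that $\gamma$ has degree at most $d$ if it is concentrated on
$\bigcup_{j=1}^d\{y=T_j(x)\}$ for some Borel maps $T_j\colon X\to X$. Let
$M_d$ be the supremum of the masses of such exchanges. Thus $M_1$ is the value
of the Monge problem of fair exchange. For atomless $\mu$ we prove that
\begin{equation}\label{main2}
V-M_d\le C/\sqrt d,\qquad M_d\ge c\min(V,dV^3).
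\end{equation}
All three estimates are sharp up to constants. So, in the worst case, a
network with $n$ customers per participant, designed with full knowledge of
the market, loses the same order of volume as random groups of size $n$. This
is an effect of the balance condition: without it, $d$ customers always
suffice to lose at most $1/d$.

Let us mention the closest earlier work. In classical transportation with a
continuous cost and an atomless source, the Monge and Kantorovich values
coincide \cite{Pr}; here they do not. Partitions of a continuum into finite
coalitions go back to Kaneko and Wooders \cite{KW}. A square-root law for the
gain from pooling is known for kidney exchange in a random graph model with
finitely many blood types \cite{TP}. For arbitrary compatibility graphs, Blum
et al.\ \cite{Bl} prove concentration for the value of a random submarket,
with bounds proportional to the maximal allowed length of a trading cycle. We
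restrict neither the number of types nor the length of cycles. Sparse networks
without a balance condition are studied in \cite{CZZ}, \cite{LNWX}.

The estimate \eqref{main1} is also related to the sampling of dense
optimization problems \cite{AFKK}, \cite{RV}. For Max-Cut the optimal sample
size $O(\varepsilon^{-2})$ was recently obtained in \cite{BK}. There the
variables take finitely many values, whereas the dual variables of the
exchange problem have no a priori bound. For this reason we have to control
each cut with an error comparable to the square root of its own size.
Cut sparsification by uniform sampling \cite{Ka} requires a lower bound on the
minimum cut, and the errors of the additive sparsifiers of \cite{BST} are
measured by the size and volume of a set rather than by its cut. We have found
no earlier treatment of \eqref{main1} or \eqref{main2}.

We shall use the following results of \cite[Theorems 2.1, 3.1, 3.6]{KP}. The
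value $V$ is attained. It equals the maximal mass of $\sigma^+$ over the pairs
of nonnegative measures $\sigma^\pm\le\pi^\pm$ that have the same projection
on $X$ and the same projection on $S$. Moreover,
\begin{equation}\label{dual}
V=\inf_{u\in C_b(X),\,v\in C_b(S)}
\Bigl\{\int[u(x)+v(s)]_+\,d\pi^+ +\int[1-u(x)-v(s)]_+\,d\pi^-\Bigr\}.
\end{equation}

We also need three standard facts about a uniformly distributed vector
$\xi\in\{-1,1\}^n$.

(a) Contraction \cite[Theorem 11.6]{BLM}. If $\mathcal T\subset\mathbb R^n$ is
bounded and $\varphi_i$ are $1$-Lipschitz functions with $\varphi_i(0)=0$, then
$\E\sup_{t\in\mathcal T}\sum\xi_i\varphi_i(t_i)\le
\E\sup_{t\in\mathcal T}\sum\xi_it_i$.

(b) Concentration \cite[Theorem 6.10]{BLM}. If $\zeta$ is a convex
$\varsigma$-Lipschitz function on Euclidean $\mathbb R^n$, then
$\mathbb P(\zeta(\xi)>\E\zeta(\xi)+t)\le\exp(-t^2/(8\varsigma^2))$ for $t>0$.

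(c) Hypercontractivity \cite[Chapter 9]{OD}. Suppose that, given $\xi$, the
vector $\xi'\in\{-1,1\}^n$ has independent coordinates with means $\xi_i/2$.
If $h$ takes values in $\{0,1\}$, then
$\E\bigl[\E(h(\xi')\mid\xi)^2\bigr]\le(\E h(\xi))^{8/5}$.

In Section 2 we bound the loss in a finite group by the imbalance of its cuts.
Section 3 contains the probabilistic estimates for cuts. In Section 4 we deduce
\eqref{main1}. In Section 5 we prove \eqref{main2} and give the examples.

\section{Reduction to an estimate for cuts}

A profile is a pair $(p,q)$ of Borel functions $S\to[0,1]$. We call it
balanced if $\int p\,d\lambda=\int q\,d\lambda=:m$. A balanced profile defines
the measure
$$
\kappa(ds\,dt)=m^{-1}p(s)q(t)\,\lambda(ds)\,\lambda(dt)
$$
on $S\times S$, with projections $p\lambda$ and $q\lambda$. If $m=0$, we put
$\kappa=0$; such profiles are omitted whenever we divide by $m$. Integrals
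over $S$ are taken with respect to $\lambda$, and all subsets of $S$ are Borel.

In this section and the next one we fix balanced profiles $(p_i,q_i)$,
$1\le i\le n$, with the corresponding $m_i$ and $\kappa_i$. Put
\begin{equation}\label{defZ}
K=\sum_i\kappa_i,\qquad
Z=\sup_{B\subset S}\Bigl(\sqrt{K(B^c\times B)}-\sqrt{K(B\times B^c)}\Bigr)\ge0 .
\end{equation}
The proof below combines two known devices: integer dual variables for a
maximal circulation, viewed as ranks \cite{Gu}, and the estimation of
consecutive layers of a network by their sizes \cite{ET}.

\begin{proposition}\label{crit}
The market with supplies $p_i\lambda$ and demands $q_i\lambda$, $1\le i\le n$,
has value at least $\sum_im_i-6Z\sqrt n$.
\end{proposition}

\begin{proof}
Since $[u_i+v(s)]_++[1-u_i-v(t)]_+\ge[1+v(s)-v(t)]_+$, the functional in
\eqref{dual} is at least
$$
J(v)=\int[1+v(s)-v(t)]_+\,dK .
$$
For $\theta$ uniform in $[0,1]$, the number
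$\lfloor v(s)+\theta\rfloor-\lfloor v(t)+\theta\rfloor$ has mean $v(s)-v(t)$
and takes at most two values, which are consecutive integers. Hence
$J(v)=\int_0^1J(\lfloor v+\theta\rfloor)\,d\theta$. It therefore suffices to
bound, for a bounded integer-valued Borel function $v$, the quantity
\begin{equation}\label{loss}
\|K\|-J(v)=K\bigl(v(s)<v(t)\bigr)-\int[v(s)-v(t)]_+\,dK .
\end{equation}

Fix $\varepsilon>0$. Mark an integer $r$ if the interval
$(\lambda(v\le r-1),\lambda(v\le r)]$ contains a multiple of $\varepsilon$.
At most $1/\varepsilon$ integers are marked. Split $\mathbb Z$ into the marked
points and the maximal intervals of unmarked points. Let $Q_0,\dots,Q_N$ be
their preimages under $v$, in increasing order. Then $N\le2/\varepsilon$, and
for each $j$ either $v$ is constant on $Q_j$ or $\lambda(Q_j)\le\varepsilon$.
The numbers $n_j=\sum_im_i^{-1}\int_{Q_j}q_i$ satisfy
\begin{equation}\label{layer}
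\sum_jn_j\le n,\qquad K(Q_j\times Q_l)\le\lambda(Q_j)\,n_l .
\end{equation}

For $1\le j\le N$ put $B_j=Q_j\cup\dots\cup Q_N$ and
$$
O_j=K(B_j\times B_j^c),\quad I_j=K(B_j^c\times B_j),\quad
G_j=K(Q_{j-1}\times Q_j)\le I_j .
$$
The integral in \eqref{loss} is at least $\sum O_j$. By \eqref{layer}, the
pairs with $v(s)<v(t)$ that lie in a single $Q_j$ have total mass at most
$\varepsilon n$. Every other pair with $v(s)<v(t)$ is counted at least twice
in $\sum(I_j+G_j)$. Thus
$$
\|K\|-J(v)\le\varepsilon n+\sum_{j=1}^N\bigl(\tfrac12I_j+\tfrac12G_j-O_j\bigr).
$$
From $\sqrt{I_j}\le\sqrt{O_j}+Z$ we get $O_j\ge I_j-2Z\sqrt{I_j}$. Write
$\sqrt{I_j}=\sqrt{G_j}+y$ with $y\ge0$. Then $I_j-G_j\ge y^2$, so the $j$-th
term is at most
$$
-\tfrac12y^2+2Z\sqrt{G_j}+2Zy\le2Z\sqrt{G_j}+2Z^2 .
$$
By \eqref{layer} and the Cauchy--Schwarz inequality,
$\sum\sqrt{G_j}\le\sqrt n$. So \eqref{loss} is at most
$\varepsilon n+2Z\sqrt n+4Z^2/\varepsilon$. The infimum of this expression over
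$\varepsilon$ is $6Z\sqrt n$.
\end{proof}

\section{Cuts with random signs}

For $B\subset S$ put $\partial B=(B\times B^c)\cup(B^c\times B)$ and
$$
\beta_i(B)=\kappa_i(\partial B),\qquad
\delta_i(B)=\kappa_i(B\times B^c)-\kappa_i(B^c\times B)=\int_B(p_i-q_i).
$$
Let $\beta=\sum_i\beta_i$ and $g_i=p_i+q_i$. We have $|\delta_i|\le\beta_i\le1$
and
\begin{equation}\label{side}
\beta_i(B)\le\min\Bigl(\int_Bg_i,\int_{B^c}g_i\Bigr)\le2\beta_i(B).
\end{equation}
Indeed, let $\int_Bp_i=m_i\alpha$ and $\int_Bq_i=m_i\alpha'$. Passing to $B^c$
if necessary, assume that $\alpha+\alpha'\le1$. Then
$\beta_i(B)=m_i(\alpha+\alpha'-2\alpha\alpha')$ and
$2\alpha\alpha'\le(\alpha+\alpha')/2$.

We begin with a deterministic estimate. Its left-hand side is a sum of
regularized effective resistances; the use of resistances in the sampling of
graphs is due to Spielman and Srivastava \cite{SS}. The point here is that the
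bound does not depend on how small the norms $\|\psi_i\|_1$ are.

\begin{proposition}\label{trace}
Let $\psi_1,\dots,\psi_n$ be nonzero elements of $L^2(\lambda)$ with
$|\psi_i|\le1$, $\int\psi_i=0$ and $\sum\|\psi_i\|_1\le W$. Define an operator
$L$ on $L^2(\lambda)$ by
$$
Lv=\sum_i|\psi_i|(v-\bar v_i),\qquad
\bar v_i=\|\psi_i\|_1^{-1}\int|\psi_i|v .
$$
Then for every $a>0$
$$
\sum_i\langle(a+L)^{-1}\psi_i,\psi_i\rangle\le5\log(1+W/a).
$$
\end{proposition}

\begin{proof}
Note that $\langle Lv,v\rangle=\sum_i\int|\psi_i|(v-\bar v_i)^2$. For $j\ge0$
let $J_j=\{i:2^{-j-1}<\|\psi_i\|_1\le2^{-j}\}$, and put
$$
\nu_{-1}=a,\qquad\nu_j=\nu_{j-1}+\sum_{i\in J_j}|\psi_i|,\qquad
\alpha_j=\int\frac{\nu_j-\nu_{j-1}}{\nu_j},
$$
$$
A_jv=\sum_{i\in J_0\cup\dots\cup J_j}|\psi_i|\,\bar v_i,\qquad H_j=\nu_j-A_j ,
$$
where $\nu_j$ acts by multiplication. In the order of self-adjoint operators,
$a\le H_j\le a+L$ and $H_j\le\nu_j$. Therefore
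$$
(a+L)^{-1}\le H_j^{-1}=\nu_j^{-1}+T_j,
$$
where $T_j=H_j^{-1}A_j\nu_j^{-1}$ is nonnegative and has finite rank.

Since $\int\psi_i=0$, the Cauchy--Schwarz inequality gives
$$
\sum_{i\in J_j}\langle\psi_i,v\rangle^2
=\sum_{i\in J_j}\langle\psi_i,v-\bar v_i\rangle^2\le2^{-j}\langle H_jv,v\rangle .
$$
Applying this to the eigenvectors of $T_j$, we obtain
$$
\sum_{i\in J_j}\langle T_j\psi_i,\psi_i\rangle
\le2^{-j}\operatorname{tr}(A_j\nu_j^{-1})
=2^{-j}\sum_{l\le j}\sum_{i\in J_l}\frac1{\|\psi_i\|_1}\int\frac{\psi_i^2}{\nu_j}
\le\sum_{l\le j}2^{l+1-j}\alpha_l .
$$
Also $\sum_{i\in J_j}\int\psi_i^2/\nu_j\le\alpha_j$. Summing over $j$, we bound
the sum in the statement by $5\sum\alpha_j$. Finally,
$\alpha_j\le\int\log(\nu_j/\nu_{j-1})$, so $\sum\alpha_j\le\log(1+W/a)$ by
Jensen's inequality.
\end{proof}

In the rest of this section, expectations are taken over the uniform vector
$\xi\in\{-1,1\}^n$.

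\begin{proposition}\label{scale}
Let the set $B=B(\xi)$ depend on $\xi$ in an arbitrary way, and let
$F=\E\beta(B)$. Then
\begin{equation}\label{sc1}
\E\sum_i\xi_i\delta_i(B)\le CF^{1/2},
\end{equation}
\begin{equation}\label{sc2}
\E\sum_i\xi_i\beta_i(B)\le CF^{3/4}.
\end{equation}
\end{proposition}

\begin{proof}
We may assume that $F>0$.

Step 1. We decompose the measures $\kappa_i$. Let $y_i(\xi)=1$ if
$\int_Bg_i>m_i$ and $y_i(\xi)=0$ otherwise. Put
$\rho_i(s)=\mathbb P(1_B(s)\ne y_i)$. By \eqref{side},
$\sum_i\int g_i\rho_i\le2F$. For $k\ge0$ let
$$
S_i^k=\{\rho_i\le2^{-k}\},\qquad D_i^k=S_i^k\setminus S_i^{k+1},\qquad
W_k=\sum_i\int_{D_i^k}g_i\le2^{k+2}F .
$$
Let $\kappa_i^k$ be the restriction of $\kappa_i$ to the disjoint union
$$
R_i^k=(D_i^k\times S_i^k)\cup(S_i^{k+1}\times D_i^k).
$$
Then $\sum_i\|\kappa_i^k\|\le W_k$. The sets $R_i^k$, $k\ge0$, are disjoint and
cover all pairs $(s,t)$ except those with $\rho_i(s)=\rho_i(t)=0$. No set
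$B(\xi)$ separates such a pair. So it suffices to estimate the contribution of
each $k$.

Step 2. We prove \eqref{sc1}. Fix $k$, and let $\psi_i$ be the density of the
first projection of $\kappa_i^k$ minus that of the second one. Then
$|\psi_i|\le1$, $\int\psi_i=0$, $\psi_i=0$ outside $S_i^k$, and
$\sum\|\psi_i\|_1\le2^{k+3}F$. The contribution of $k$ to \eqref{sc1} is
$\E\int_B\Delta$, where $\Delta=\sum\xi_i\psi_i$.

Omit the indices with $\psi_i=0$ and apply Proposition \ref{trace} with
$a=2^{-k}F$. The function $v=(a+L)^{-1}\Delta$ satisfies
\begin{equation}\label{energy}
\E\Bigl(a\int v^2+\sum_i\int|\psi_i|(v-\bar v_i)^2\Bigr)
=\E\langle\Delta,v\rangle\le C(k+1).
\end{equation}
Since $\int|\psi_i|(v-\bar v_i)=0$, we have
$$
\int_B\Delta=a\int_Bv+\sum_i\int|\psi_i|(v-\bar v_i)(1_B-y_i).
$$
By \eqref{energy}, the first term has expectation at most $C\sqrt{a(k+1)}$.
For fixed $s$, the variable $v(s)-\bar v_i$ is a linear form in $\xi$, so its
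fourth moment is at most three times the square of its second moment. By
H\"older's inequality, for $s\in S_i^k$
$$
\E\,|v(s)-\bar v_i|\,|1_B(s)-y_i|
\le2\cdot2^{-3k/4}\bigl(\E(v(s)-\bar v_i)^2\bigr)^{1/2}.
$$
By the Cauchy--Schwarz inequality and \eqref{energy}, the second term has
expectation at most $C2^{-3k/4}\sqrt{2^kF(k+1)}$. Altogether
$\E\int_B\Delta\le C2^{-k/4}\sqrt{(k+1)F}$. Summation over $k$ gives
\eqref{sc1}.

Step 3. We show that
\begin{equation}\label{crude}
\E\sup_{A\subset S}\sum_i\xi_i\kappa_i^k(\partial A)\le C\sqrt{W_k}.
\end{equation}
With $b=1-2\cdot1_A$ we have $1_{\partial A}(s,t)=(1-b(s)b(t))/2$. The constant
term contributes zero to the expectation. The two rectangles forming $R_i^k$
are treated in the same way, and we consider the first one. Put
$$
u_i=p_i1_{D_i^k},\qquad w_i=\int u_i\le m_i,\qquad
z_i=\frac{w_i}{m_i}\,q_i1_{S_i^k},
$$
and omit the indices with $w_i=0$. The integral of $b(s)b(t)$ over this
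rectangle equals
$$
\frac{\langle u_i,b\rangle\langle z_i,b\rangle}{w_i}
=\frac{\langle u_i+z_i,b\rangle^2-\langle u_i-z_i,b\rangle^2}{4w_i}.
$$
We have $|u_i\pm z_i|\le2$ and $\|u_i\pm z_i\|_1\le2w_i$. The functions
$\pm t^2/(4w_i)$ are $1$-Lipschitz on $[-2w_i,2w_i]$. By (a), each of the two
squares contributes at most
$$
\E\int\Bigl|\sum_i\xi_i(u_i\pm z_i)\Bigr|\le2\Bigl(\sum_iw_i\Bigr)^{1/2}
\le2\sqrt{W_k}.
$$
This proves \eqref{crude}.

Step 4. We prove \eqref{sc2} by applying \eqref{crude} to a sum modulo $2$ of
several perturbed copies of $B$. Let $r\ge1$ be an integer. Given $\xi$, let
$\xi^1,\dots,\xi^r$ be independent copies of the vector $\xi'$ from (c). Each
$\xi^j$ is uniform, and $\E(\xi_i\mid\xi^j)=\xi_i^j/2$. Put
$A=B(\xi^1)\triangle\dots\triangle B(\xi^r)$.

Fix $(s,t)\in R_i^k$, and let $h(\xi)=1_{\partial B(\xi)}(s,t)$ and
$h_j=h(\xi^j)$. Then $\E h\le\rho_i(s)+\rho_i(t)\le2^{1-k}$. The number
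$1_{\partial A}(s,t)$ is the parity of $\sum h_j$, whence
$$
0\le\sum_jh_j-1_{\partial A}(s,t)\le\sum_{j\ne j'}h_jh_{j'} .
$$
We have $\E\,\xi_ih_j=\frac12\E\,\xi_ih(\xi)$. By (c),
$\E h_jh_{j'}\le2^{8(1-k)/5}$ for $j\ne j'$. Therefore
$$
\frac r2\,\E\,\xi_ih(\xi)\le\E\,\xi_i1_{\partial A}(s,t)+r(r-1)2^{8(1-k)/5}.
$$
Integrate against $\kappa_i^k$, sum over $i$, and use \eqref{crude} and
$W_k\le2^{k+2}F$. This yields
$$
\E\sum_i\xi_i\kappa_i^k(\partial B)
\le C\bigl(r^{-1}2^{k/2}F^{1/2}+(r-1)2^{-3k/5}F\bigr).
$$
For $r=\lceil2^{11k/20}F^{-1/4}\rceil$ the right-hand side is at most
$C2^{-k/20}F^{3/4}$. Summation over $k$ gives \eqref{sc2}.
\end{proof}

Next we make \eqref{sc1} uniform over all sizes of the cut. A union bound over
the dyadic sizes would lose an unbounded factor. We avoid this by showing that
large fluctuations are possible only for boundedly many sizes.

\begin{proposition}\label{unif}
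We have
$$
\E\sup_{B\subset S}\frac{\bigl(\sum_i\xi_i\delta_i(B)\bigr)^2}{1+\beta(B)}\le C .
$$
\end{proposition}

\begin{proof}
For integers $l\ge0$ put
$$
\zeta_l=2^{-l}\sup_{\beta(B)\le4^l}\sum_i\xi_i\delta_i(B)\ge0,\qquad
\varsigma_l^2=4^{-l}\sup_{\beta(B)\le4^l}\sum_i\beta_i(B)^2\le1 .
$$
Since $\delta_i(B^c)=-\delta_i(B)$, the supremum in the statement is at most
$4\sup_l\zeta_l^2$. Applying \eqref{sc1} to almost maximizing sets, we get
$\E\zeta_l\le C$. The function $\zeta_l$ is convex and $\varsigma_l$-Lipschitz,
so $\E[\zeta_l-\E\zeta_l]_+^8\le C\varsigma_l^8$ by (b). Thus it is enough to
prove that $\sum\varsigma_l^8\le C$. This follows, by summation over dyadic
$\varepsilon$, from the following claim: for $0<\varepsilon\le1$ there are at
most $C\varepsilon^{-3}$ indices $l$ with $\varsigma_l^2>2\varepsilon$.

For each such $l$ choose $B_l$ with $\beta(B_l)\le4^l$ and
$\sum_i\beta_i(B_l)^2>2\varepsilon4^l$. The terms with
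$\beta_i(B_l)<\varepsilon$ contribute at most $\varepsilon4^l$ to this sum, and
each of the others at most $1$. So $\beta_i(B_l)\ge\varepsilon$ for more than
$\varepsilon4^l$ indices $i$.

Let $h=\lceil\log_4(16/\varepsilon^2)\rceil$, and consider only those of our
indices $l$ which lie in one residue class modulo $h$. For each of them
$$
\sum_{l'<l}\beta(B_{l'})\le2\cdot4^{l-h}\le\varepsilon^24^l/8 .
$$
Hence there is an $i$ with $\beta_i(B_l)\ge\varepsilon$ and
$\sum_{l'<l}\beta_i(B_{l'})\le\varepsilon/8$. By \eqref{side}, the partition of
$S$ generated by the sets $B_{l'}$, $l'<l$, has a cell $Q$ with
$\int_{Q^c}g_i\le\varepsilon/4$. Again by \eqref{side}, the integrals of $g_i$
over $B_l$ and over $B_l^c$ are at least $\varepsilon$. Since $g_i\le2$, both
$Q\cap B_l$ and $Q\setminus B_l$ have $\lambda$-measure at least
$\varepsilon/4$.

Thus adding $B_l$ decreases the sum of the squared measures of the cells by at
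least $\varepsilon^2/8$. This sum is initially $1$, so the residue class
contains at most $8\varepsilon^{-2}$ of our indices. Their total number is at
most $8h\varepsilon^{-2}\le C\varepsilon^{-3}$.
\end{proof}

\section{Exchange in a random group}

We now let the profiles be random. All functions of $B$ used below are
continuous in the separable metric $\lambda(B\triangle B')$, so their suprema
are measurable. By \eqref{dual}, $V_n$ is an upper semicontinuous function of
the elements $f^\pm(x_i,\cdot)\in L^1(\lambda)$, so it is measurable as well.

\begin{theorem}\label{cuts}
Let $(p_x,q_x)$, $x\in X$, be balanced profiles, jointly Borel in $(x,s)$, such
that $\int p_x\,\mu(dx)=\int q_x\,\mu(dx)$ $\lambda$-almost everywhere. Let
$x_1,\dots,x_n$ be independent with law $\mu$. Then the quantity \eqref{defZ}
for the profiles $(p_{x_i},q_{x_i})$ satisfies $\E Z\le C$.
\end{theorem}

\begin{proof}
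Define $\beta_i,\delta_i,\beta$ as in Section 3, and put $\delta=\sum\delta_i$
and $\bar\beta(B)=\E\beta(B)$. By assumption $\E\delta(B)=0$. Primes refer to
an independent copy of the sample. Let
$$
R=\sup_B\bigl(\bar\beta(B)-3\beta(B)\bigr)\ge0,\qquad
U=\sup_B\frac{|\delta(B)|}{\sqrt{1+\beta(B)+\bar\beta(B)}}.
$$

By Jensen's inequality,
$$
\E R\le\E\sup_B\sum_i\bigl(2(\beta_i'-\beta_i)-(\beta_i'+\beta_i)\bigr)(B).
$$
Interchanging $x_i$ and $x_i'$ whenever $\xi_i=-1$, we obtain
$$
\E R\le2\,\E\sup_B\Bigl(2\sum_i\xi_i\beta_i(B)-\beta(B)\Bigr).
$$
Fix the sample and apply \eqref{sc2} to an almost maximizing set $B(\xi)$. This
gives $\E R\le\sup_{F\ge0}(CF^{3/4}-2F)\le C$.

Next, let $U_*=\sup_B|\delta(B)-\delta'(B)|/\sqrt{1+\beta(B)+\beta'(B)}$, and
let $\E'$ denote the expectation over the second sample. For each $B$,
$$
|\delta(B)|\le\E'|\delta(B)-\delta'(B)|
\le(\E'U_*^2)^{1/2}\bigl(1+\beta(B)+\bar\beta(B)\bigr)^{1/2}.
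$$
Hence $\E U^2\le\E U_*^2$. The same interchange replaces $\delta-\delta'$ by
$\sum\xi_i(\delta_i-\delta_i')$ and does not change the denominator. So
$\E U_*^2\le C$ by Proposition \ref{unif}.

Finally, fix $B$, and let $y$ and $z$ be the difference and the sum of the two
square roots in \eqref{defZ}. Then $y\le z$, $\beta(B)\le z^2$ and
$$
yz=-\delta(B)\le U\sqrt{1+R+4\beta(B)}\le U\bigl(\sqrt{1+R}+2z\bigr).
$$
If $y\ge\sqrt{1+R}$, this implies $y\le3U$. Thus $Z\le3U+\sqrt{1+R}$.
\end{proof}

\begin{theorem}\label{sample}
For every market satisfying \eqref{dens} and every $n\ge1$,
$$
V-\frac C{\sqrt n}\le\E V_n\le V,\qquad\E|V_n-V|\le\frac C{\sqrt n}.
$$
\end{theorem}

\begin{proof}
Take $u\in C_b(X)$ and $v\in C_b(S)$, and use the numbers $u(x_i)$ and the
function $v$ in \eqref{dual} for the sampled market. Taking the expectation and
then the infimum over $u,v$, we get $\E V_n\le V$.

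Let $\sigma^+\le\pi^+$ and $\sigma^-\le\pi^-$ be an optimal pair, with
densities $p_x(s)\le f^+(x,s)$ and $q_x(s)\le f^-(x,s)$. After we set them
equal to zero for a $\mu$-null set of $x$, these profiles satisfy the
assumptions of Theorem \ref{cuts}. Their masses $m_x\in[0,1]$ have mean $V$.
By Proposition \ref{crit},
$$
V_n\ge\frac1n\sum_im_{x_i}-\frac{6Z}{\sqrt n}.
$$
Therefore $\E[V-V_n]_+\le(1+6\,\E Z)/\sqrt n\le C/\sqrt n$. Since $\E V_n\le V$,
we also have $\E|V_n-V|\le2\,\E[V-V_n]_+$.
\end{proof}

The description of $V$ by the pairs $\sigma^\pm$ is symmetric in $X$ and $S$.
So Theorem \ref{sample} can be applied a second time, conditionally on the
$x_i$, to sample the goods.

\begin{corollary}
Assume \eqref{dens}. Sample independently $x_1,\dots,x_n$ from $\mu$ and
$s_1,\dots,s_k$ from $\lambda$, and let $V_{n,k}$ be the value of the finite
market with supplies and demands $f^\pm(x_i,s_j)/(nk)$. Then
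$\E|V_{n,k}-V|\le C(n^{-1/2}+k^{-1/2})$.
\end{corollary}

For instance, consider a bipartite digraph with parts $X$ and $S$, and let
$f^+$ and $f^-$ indicate its arcs in the two directions. By the integrality of
circulations, $2|X||S|\,V$ is the largest number of arcs in a subdigraph whose
indegrees equal its outdegrees. This number can thus be estimated with expected
error $\varepsilon|X||S|$ from $O(\varepsilon^{-2})$ random vertices of each
part.

\section{The Monge problem of fair exchange}

In this section $\mu$ has no atoms. Let $G_n$ be the supremum of the masses of
exchanges inside groups of size $n$. By this we mean exchanges concentrated on
$\{y\in\{x,Tx,\dots,T^{n-1}x\}\}$, where $T$ is a Borel map that preserves
$\mu$ and satisfies $T^n=\mathrm{id}$ almost everywhere. Clearly
$G_n\le M_n\le V$.

We first show how to copy an exchange of a finite market into the continuum.
Such an exchange is a family of densities $\gamma_{ij}(s)$ with respect to
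$\lambda$. The balance condition says that the numbers $w_{ij}=\int\gamma_{ij}$
form a circulation. Hence
\begin{equation}\label{cyc}
w_{ij}=\sum_{\Lambda\ni(i,j)}w_\Lambda,\qquad w_\Lambda>0,
\end{equation}
for a finite family of simple directed cycles $\Lambda$, loops being allowed.

\begin{proposition}\label{copy}
Let $A_1,\dots,A_r\subset X$ be disjoint Borel sets of measures $\tau_i>0$. Let
$\phi_i\colon[0,1]\to A_i$ be isomorphisms mod $0$ between Lebesgue measure and
$\mu|_{A_i}/\tau_i$. Let $(p_i,q_i)$ be profiles such that
$$
\|f^+(x,\cdot)-p_i\|_1+\|f^-(x,\cdot)-q_i\|_1\le\eta\qquad(x\in A_i),
$$
and let $(\gamma_{ij})$ be an exchange for the supplies $\tau_ip_i\lambda$ and
the demands $\tau_iq_i\lambda$. Then the market \eqref{dens} has an exchange of
mass at least $\sum w_{ij}-r\eta\sum\tau_i$ that is concentrated on the triples
$(\phi_i(\omega),\phi_j(\omega),s)$ with $\omega\in[0,1]$ and $w_{ij}>0$.
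\end{proposition}

\begin{proof}
For $\omega\in[0,1]$ put
$$
\gamma_{ij}^\omega=\gamma_{ij}
\min\Bigl(1,\frac{f^+(\phi_i(\omega),\cdot)}{p_i}\Bigr)
\min\Bigl(1,\frac{f^-(\phi_j(\omega),\cdot)}{q_j}\Bigr),\qquad
w_{ij}^\omega=\int\gamma_{ij}^\omega ,
$$
where a minimum is $1$ if its denominator vanishes. These densities respect the
supplies $\tau_if^+(\phi_i(\omega),\cdot)$ and the demands
$\tau_jf^-(\phi_j(\omega),\cdot)$, and
$\sum(w_{ij}-w_{ij}^\omega)\le\eta\sum\tau_i$.

To restore the balance, multiply each weight $w_\Lambda$ in \eqref{cyc} by
$\min_{(i,j)\in\Lambda}w_{ij}^\omega/w_{ij}$. We obtain a circulation
$\tilde w^\omega\le w^\omega$. Since the cycles have length at most $r$,
$$
\sum_{i,j}(w_{ij}-\tilde w_{ij}^\omega)
\le r\sum_\Lambda w_\Lambda\sum_{(i,j)\in\Lambda}
\Bigl(1-\frac{w_{ij}^\omega}{w_{ij}}\Bigr)
=r\sum_{i,j}(w_{ij}-w_{ij}^\omega).
$$
The required exchange is the sum over $i,j$ of the images of the measures
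$(\tilde w_{ij}^\omega/w_{ij}^\omega)\gamma_{ij}^\omega(s)\,d\omega\,\lambda(ds)$
under $(\omega,s)\mapsto(\phi_i(\omega),\phi_j(\omega),s)$, with $0/0=0$.
\end{proof}

\begin{proposition}\label{real}
If \eqref{dens} holds and $\mu$ has no atoms, then $G_n\ge\E V_n$ and
$M_1\ge\E V_n/(2n)$ for every $n$.
\end{proposition}

\begin{proof}
Fix $\eta>0$. Since $L^1(\lambda)$ is separable, we can split $X$, up to a null
set, into at most countably many Borel cells $X_a$ of positive measure such
that the pair $f^\pm(x,\cdot)$ varies by at most $\eta$ in $L^1\oplus L^1$ on
each cell. For $\alpha=(a_1,\dots,a_n)$ let $P_\alpha=\prod_i\mu(X_{a_i})$.
Choose a point $z^\alpha\in\prod_iX_{a_i}$ at which $V_n$ is at least its
average over this product. Then $\sum P_\alpha V_n(z^\alpha)\ge\E V_n$.

As $\mu$ has no atoms, we can split $X$, up to a null set, into Borel sets
$A_{\alpha,i}\subset X_{a_i}$ with $\mu(A_{\alpha,i})=P_\alpha/n$. For each
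$\alpha$, take $\tau_i=P_\alpha/n$ and the profiles $p_i=f^+(z_i^\alpha,\cdot)$,
$q_i=f^-(z_i^\alpha,\cdot)$. This finite market has an optimal exchange
$(\gamma_{ij})$ of mass $P_\alpha V_n(z^\alpha)$. Apply Proposition \ref{copy}
to the sets $A_{\alpha,i}$ and sum over $\alpha$. We obtain an exchange of mass
at least $\E V_n-n\eta$ inside the orbits of the map
$T\colon\phi_i(\omega)\mapsto\phi_{i+1}(\omega)$, with indices modulo $n$.
Letting $\eta\to0$ gives the first inequality.

For the second one we give each cycle its own participants. Fix $\alpha$ and a
decomposition \eqref{cyc}. For a vertex $i$ of a cycle $\Lambda$, with
predecessor $i^-$ and successor $i^+$, put
$$
\tau_{\Lambda,i}=\frac{\tau_i}{2n}
\Bigl(\frac{w_\Lambda}{w_{ii^+}}+\frac{w_\Lambda}{w_{i^-i}}\Bigr),\qquad
\gamma_{ii^+}^\Lambda=\frac{w_\Lambda}{2n\,w_{ii^+}}\,\gamma_{ii^+}.
$$
By \eqref{cyc}, $\sum_\Lambda\tau_{\Lambda,i}\le\tau_i$. So $A_{\alpha,i}$
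contains disjoint Borel sets $A_{\Lambda,i}$ of measures $\tau_{\Lambda,i}$.
All the densities $\gamma_{ii^+}^\Lambda$ along $\Lambda$ have the same
integral $w_\Lambda/(2n)$. Moreover,
$\gamma_{ii^+}^\Lambda\le\tau_{\Lambda,i}p_i$ and
$\gamma_{i^-i}^\Lambda\le\tau_{\Lambda,i}q_i$. Hence $\gamma^\Lambda$ is an
exchange to which Proposition \ref{copy} applies with the sets $A_{\Lambda,i}$.

The resulting exchange is concentrated on the graph of the map
$\phi_i(\omega)\mapsto\phi_{i^+}(\omega)$. Different pairs $(\alpha,\Lambda)$
use disjoint sets of participants. The sum of all these exchanges therefore has
degree at most $1$, and its mass is at least $\E V_n/(2n)-n\eta$.
\end{proof}

\begin{theorem}\label{monge}
If \eqref{dens} holds and $\mu$ has no atoms, then for every $d\ge1$
$$
V-M_d\le V-G_d\le\frac C{\sqrt d},\qquad M_d\ge c\min(V,dV^3).
$$
\end{theorem}

\begin{proof}
The first assertion follows from Theorem \ref{sample} and Proposition
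\ref{real}. For the second one let $V>0$. By Theorem \ref{sample}, there is an
$n\le C/V^2$ with $\E V_n\ge V/2$, and then $M_1\ge V/(4n)$. So, for an absolute
constant $c_0\in(0,1)$, every market under consideration has an exchange of
degree at most $1$ and mass exactly $c_0V^3$.

Replace $\pi^\pm$ by an optimal pair $\sigma^\pm$. If we subtract from
$\sigma^\pm$ the two projections of an exchange, the remaining measures again
have the same projection on $X$ and the same projection on $S$. Hence the value
of the remaining market equals its mass. Extracting $d$ exchanges of degree at
most $1$ in turn, we get $M_d\ge V-R_d$, where $R_0=V$ and
$R_{j+1}=R_j-c_0R_j^3$. Since $R_{j+1}^{-2}\ge R_j^{-2}+2c_0$,
$$
M_d\ge V\bigl(1-(1+2c_0dV^2)^{-1/2}\bigr)\ge c\min(V,dV^3).\qedhere
$$
\end{proof}

The next example shows that Theorems \ref{sample} and \ref{monge} cannot be
improved. It is a long ring of traders with one link that requires many
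partners. The balance condition spreads a shortage on this link over the whole
ring.

\begin{example}
{\rm
Let $X=S=[0,1]$ with Lebesgue measure. Fix an integer $L\ge1$ and put
$N=L(L+1)$. Split $X$ into intervals $P_1,\dots,P_N,Q_1,\dots,Q_N$ of length
$1/(3N)$ and $X_1,\dots,X_L$ of length $1/(3L)$. Split $S$ into intervals
$S_{ij}$, $1\le i,j\le N$, of length $1/(2N^2)$ and $S_0,\dots,S_L$ of length
$1/(2L+2)$. Put $P=\bigcup P_i$ and $Q=\bigcup Q_j$. Let $f^\pm$ be the
indicators of the disjoint sets
$$
A^+=\bigcup_{i,j}(P_i\times S_{ij})\cup(Q\times S_0)\cup
\bigcup_{l=1}^L(X_l\times S_l),
$$
$$
A^-=\bigcup_{i,j}(Q_j\times S_{ij})\cup(P\times S_L)\cup
\bigcup_{l=1}^L(X_l\times S_{l-1}).
$$
Goods can move only along the ring $P\to Q\to X_1\to\dots\to X_L\to P$. By the
balance condition, its $L+2$ links carry the same mass $\Phi$, and
$\Phi\le\pi^+(P\times S)=1/(6N)$. If we lower the densities to $1/L$ on
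$Q\times S_0$ and $P\times S_L$, we obtain a pair $\sigma^\pm$ with equal
projections and $\Phi=1/(6N)$. Hence
$$
V=\frac{L+2}{6N},\qquad\frac1{6L}\le V\le\frac1{4L}.
$$

Now let $\gamma$ have degree at most $d$. A participant of $P_i$ can send to a
participant of $Q_j$ only goods from $S_{ij}$. So the projection of $\gamma$ on
$X\times S$, restricted to $P\times S$, is concentrated on a Borel set whose
$x$-sections have measure at most $d/(2N^2)$. Therefore $\Phi\le d/(6N^2)$.
Since $(L+2)^2\ge N$, we obtain for all $d$
$$
M_d\le\frac dN\,V\le36\,dV^3 .
$$
For $L=\lceil\sqrt{2d}\,\rceil\le2\sqrt d$ we have $N\ge2d$. By Proposition
\ref{real},
$$
V-\E V_d\ge V-G_d\ge V-M_d\ge\frac V2\ge\frac1{24\sqrt d}.
$$

The example also shows that a bound on the densities is needed. After we
multiply $\pi^\pm$ by $L$, their masses stay bounded and $V\ge1/6$, while
$M_d\to0$ as $L\to\infty$ for every fixed $d$.
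}
\end{example}

\begin{corollary}
Over all markets satisfying \eqref{dens} with atomless $\mu$, the suprema of
the three losses $V-M_d$, $V-G_d$ and $V-\E V_d$ lie between $1/(24\sqrt d)$
and $C/\sqrt d$.
\end{corollary}

For comparison, let us drop the balance condition from \eqref{adm}. Put
$\bar f^\pm(s)=\int f^\pm(x,s)\,\mu(dx)$. By gluing, the maximal mass is then
$\widehat V=\int\min(\bar f^+,\bar f^-)$.

\begin{proposition}
Assume \eqref{dens} and let $\mu$ have no atoms. Without the balance condition,
the supremum of the masses of admissible measures of degree at most $d$ is at
least $\widehat V-1/d$.
\end{proposition}

\begin{proof}
Take the involution $T$ constructed in the proof of Proposition \ref{real} for
$n=2$. The cells containing $x$ and $Tx$ are independent under $\mu$. Let $x$
send $f^+(x,\cdot)f^-(Tx,\cdot)\lambda$ to $Tx$. This respects supply and
demand. As $\eta\to0$, the total mass tends to
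$\int\bar f^+\bar f^-\ge\widehat V^2$. So for every $\theta\in(0,1)$ the mass
$\theta\widehat V^2$ can be sent along one map, and $\widehat V$ decreases by
exactly this amount. Repeating this step gives remainders
$R_{j+1}=R_j-\theta R_j^2$ with $R_0=\widehat V$. If $\widehat V>0$, then
$R_{j+1}^{-1}\ge R_j^{-1}+\theta$, so $R_d\le1/(\theta d)$. It remains to let
$\theta\to1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AFKK}
Alon N., Fernandez de la Vega W., Kannan R., Karpinski M.
Random sampling and approximation of MAX-CSPs.
J. Comput. System Sci. 67 (2003), 212--243.

\bibitem{BST}
Bansal N., Svensson O., Trevisan L.
New notions and constructions of sparsification for graphs and hypergraphs.
arXiv:1905.01495.

\bibitem{BK}
Bender I., Krauthgamer R.
Optimal sample complexity for Max-Cut. arXiv:2611.03205.

\bibitem{Bl}
Blum A., Caragiannis I., Haghtalab N., Procaccia A.D., Procaccia E.B., Vaish R.
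Opting into optimal matchings. arXiv:1609.04051.

\bibitem{BLM}
Boucheron S., Lugosi G., Massart P.
Concentration inequalities. Oxford University Press, 2013.

\bibitem{CZZ}
Chen X., Zhang J., Zhou Y.
Optimal sparse designs for process flexibility via probabilistic expanders.
Oper. Res. 63 (2015), 1159--1176.

\bibitem{ET}
Even S., Tarjan R.E.
Network flow and testing graph connectivity.
SIAM J. Comput. 4 (1975), 507--518.

\bibitem{Gu}
Gupte M., Shankar P., Li J., Muthukrishnan S., Iftode L.
Finding hierarchy in directed online social networks.
Proc. WWW 2011, 557--566.

\bibitem{KW}
Kaneko M., Wooders M.H.
The core of a game with a continuum of players and finite coalitions: the model
and some results. Math. Social Sci. 12 (1986), 105--137.

\bibitem{Ka}
Karger D.R.
Random sampling in cut, flow, and network design problems.
Math. Oper. Res. 24 (1999), 383--413.

\bibitem{KP}
Kolesnikov A.V., Popova S.N.
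On the problem of optimal fair exchange. arXiv preprint, December 2024.

\bibitem{KM}
Korman J., McCann R.J.
Optimal transportation with capacity constraints.
Trans. Amer. Math. Soc. 367 (2015), 1501--1521.

\bibitem{LNWX}
Li W., Niu X., Wei Y., Xu J.
Optimality of random regular graphs in sparse network designs.
arXiv:2606.14995.

\bibitem{OD}
O'Donnell R.
Analysis of Boolean functions. Cambridge University Press, 2014.

\bibitem{Pr}
Pratelli A.
On the equality between Monge's infimum and Kantorovich's minimum in optimal
mass transportation. Ann. Inst. H. Poincar\'e Probab. Statist. 43 (2007), 1--13.

\bibitem{RV}
Rudelson M., Vershynin R.
Sampling from large matrices: an approach through geometric functional
analysis. J. ACM 54 (2007), Art. 21.

\bibitem{SS}
Spielman D.A., Srivastava N.
Graph sparsification by effective resistances.
SIAM J. Comput. 40 (2011), 1913--1926.

\bibitem{TP}
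Toulis P., Parkes D.C.
Design and analysis of multi-hospital kidney exchange mechanisms using random
graphs. Games Econom. Behav. 91 (2015), 360--382.

\end{thebibliography}

\end{document}
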